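# Membership Privacy of Markov Database Histograms Under Secret Column Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who holds a whole database can undo column deletions and replications by comparing column histograms. This paper studies the opposite situation: only the histograms are published, and the attacker holds a single row whose membership is to be tested. The $m$ rows are Markov chains with correlation parameter $\gamma\in(0,1)$. The publisher chooses a secret repetition pattern that never deletes more than $g$ consecutive columns. It is shown that the largest number of exact histograms that can be published safely is $m^2\gamma^{-g(g+1)}$, up to factors polynomial in $g$ and $\log m$, for all $g$ up to a fixed power of $m$. Achievability rests on a way of changing the sampling speed that is invisible to the lowest $g$ eigenspaces of the histogram process. The converse recovers the sampling times from collapsed histograms by polynomial interpolation. For i.i.d. repetitions, the threshold is $m^2$ up to logarithmic factors.

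## I. Introduction

Counts are often published in place of individual records, in the hope that aggregation protects the individuals. Homer *et al.* [1] showed that a long list of counts reveals whether a given person contributed to it. For $m$ people and independent attributes, order $m$ exact counts are necessary and sufficient [2]. Dwork *et al.* [3] showed that, under suitable priors on the attribute means, order $m^2$ counts suffice even when they are distorted. Pyrgelis *et al.* [4] demonstrated such attacks on time-indexed location counts. In all of these works, the attacker knows which attribute each count refers to.

Time-indexed data need not be synchronized. In [5], Bakirtas and Erkip considered Markov databases whose columns are randomly deleted and replicated. They showed that an attacker holding the original database can read the repetition pattern off the column histograms, so repetitions protect no more than erasures do. Their later work treats noise [6], adversarial deletions [7] and unknown distributions [8]. An attacker holding one row has no histograms to compare. This suggests a question that, to our knowledge, has not been considered: *how many exact histograms can a secret repetition pattern protect?*

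The closest mathematical work is by Arias-Castro *et al.* [9], who test for a path of length $n$ with elevated mean in a lattice of independent Gaussians. The critical elevation is $n^{-1/4}$ for a random walk path. It is inverse polylogarithmic in the worst case, which they show using the unpredictable paths of [10], [11]. One row shifts a normalized count by about $m^{-1/2}$, so the analogy suggests $m^2$ histograms for i.i.d. deletions and stretched-exponentially many for well-designed ones. In [9], however, the noise says nothing about the path. In a Markov database, the other rows act as a clock: the dependence between consecutive published histograms indicates how many columns were skipped.

In this paper, we determine how well this clock can be hidden. If at most $g$ consecutive columns may be deleted, the answer to our question is
$$m^2\gamma^{-g(g+1)}$$
up to factors polynomial in $g$ and $\log m$. For fixed $g$, any positive correlation therefore brings the stretched exponential down to $m^2$. Longer bursts help at a rate exponential in $g^2$, although correlations across a burst decay only like $\gamma^g$. We also find the threshold for the i.i.d. repetitions of [5].

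We borrow the second-moment approach from [9] and the multiscale path from [11]. The pairing of moment matching with polynomial estimators is a standard idea in statistics [12]. The additional difficulty here is that the pattern and the noise are strongly dependent.

Section II formulates the problem. Section III states the results and proves achievability, Section IV proves the converse, and Section V concludes. Three lemmas are proved in the Appendix.

*Notation:* We write $[k]=\{1,\dots,k\}$, TV for total variation distance and KL for relative entropy. Logarithms are natural. Limits are taken as $m\to\infty$, and $n$ and $g$ may depend on $m$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\mathbf P$, $s_{\max}$, $\delta$ and $p_S$ introduced below. We put
$$\Lambda=g+\log(mn),$$
and write $a\lesssim b$ if $a\le\Lambda^Cb$.

## II. Problem Formulation

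The database is that of [5], with $\gamma\ge0$ as in [6]. We view it as a stream and count the published columns.

**Definition 1. (Markov Database)** The database $\mathbf D=\{D_{i,j}:i\in[m],\,j\ge0\}$ has i.i.d. rows. Each row is a stationary Markov chain on $\mathfrak X=[q]$, $q\ge2$, with transition matrix
$$\mathbf P=\gamma\mathbf I+(1-\gamma)\mathbf U,\qquad U_{a,b}=u_b>0,\qquad\gamma\in[0,1),$$
and stationary distribution $\pi=(u_1,\dots,u_q)$. The histogram $H_j$ lists the number of occurrences of each symbol in column $j$.

**Definition 2. (Repetition Pattern)** A repetition pattern is a random sequence $S_j\in\{0,\dots,s_{\max}\}$, $j\ge0$, independent of $\mathbf D$, with $S_0\ge1$ and infinitely many nonzero terms. Listing each index $j$ exactly $S_j$ times gives the *sampling times* $0=\varphi(0)\le\varphi(1)\le\cdots$. The *gaps* are $r_t=\varphi(t)-\varphi(t-1)$.

The pattern has *burst length at most $g$* if $r_t\le g+1$ for all $t$. It is an *i.i.d. pattern* if $S_0=1$ and $S_1,S_2,\dots$ are i.i.d. with a fixed law $p_S$.

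**Definition 3. (Membership Advantage)** The publisher releases $Y=(Y_0,\dots,Y_n)$, where $Y_t=H_{\varphi(t)}$. The attacker observes $Y$ and a full row $X$, and knows the law of the pattern but not its realization. Under the *member* hypothesis, $X$ is the first row of $\mathbf D$. Under the *non-member* hypothesis, $X$ is an independent row with the same law. The advantage $\mathrm{Adv}$ is the total variation distance between the two laws of $(X,Y)$.

Thus $1-\mathrm{Adv}$ is the smallest possible sum of the two error probabilities.

**Definition 4. (Privacy Horizon)** The horizon $n^*(m,g)$ is the supremum of those $n$ for which some pattern with burst length at most $g$ has $\mathrm{Adv}\le1/2$.

## III. Privacy Horizon and Achievability

**Theorem 1. (Privacy Horizon Under Column Repetitions)** *Fix $\gamma\in(0,1)$ and $\delta\in(0,1)$. There is a constant $C$ such that the following hold for $1\le g\le m^{1/C}$.*

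1. *If $n\le m^2\gamma^{-g(g+1)}/(g\log m)^C$, then some pattern with burst length at most $g$ has $\mathrm{Adv}\to0$. This pattern uses no replications and deletes at most $\delta n$ columns on average.*
2. *If $n=\omega(g^{15}m^2\gamma^{-g(g+1)})$, then $\mathrm{Adv}\to1$ for every pattern with burst length at most $g$. One test works for all such patterns.*

*Consequently,*
$$\log n^*(m,g)=2\log m+g(g+1)\log\frac1\gamma+O(\log g+\log\log m).\tag{1}$$

In particular, the horizon is superpolynomial in $m$ exactly when $g=\omega(\sqrt{\log m})$. The same tools settle the repetition model of [5].

**Theorem 2. (i.i.d. Repetitions)** *Let $\gamma\in[0,1)$, and consider an i.i.d. pattern with $0<p_S(0)<1$. Then $\mathrm{Adv}\to0$ if $n\le m^2/(\log m)^C$, and $\mathrm{Adv}\to1$ if $n=\omega(m^2)$.*

The achievability proof also covers $\gamma=0$. There it gives a counterpart of the minimax lower bound in [9], which shows that the limitation in Theorem 1 is caused by the memory.

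**Corollary 1. (i.i.d. Database Columns)** *If $\gamma=0$, then $n^*(m,1)\ge\exp(m^c)$ for large $m$.*

### A. Hiding a Change of Speed

The histograms form a Markov chain. Let $M$ be its transition matrix and $\Pi$ its stationary multinomial law. Put $\rho_r(y,y')=M^r(y,y')/\Pi(y')$. The following facts are standard; see [13] for the spectrum.

**Lemma 1. (Spectrum of the Histogram Chain)** *The chain $M$ is reversible. Its eigenvalues are $\gamma^k$, $0\le k\le m$, with multiplicities $d_k=\binom{k+q-2}{q-2}$. Moreover,*
$$\rho_r=\sum_{k=0}^m\gamma^{kr}\Phi_k,\tag{2}$$
*where $\Phi_0=1$, the $\Phi_k$ are orthogonal under $\Pi\otimes\Pi$, and*
$$\|\Phi_k\|_2^2=d_k,\qquad\|\Phi_k\|_p\le(p/u_{\min})^k\sqrt{d_k}\quad(p\ge2).\tag{3}$$

*Proof.* Functions of a histogram are symmetric functions of $m$ independent symbols. Fix an orthonormal basis of the mean-zero functions of one symbol. Symmetrized products of $k$ basis functions, evaluated at distinct rows, span a space of dimension $d_k$ on which $M$ acts as $\gamma^k$. Let $\Phi_k$ be the reproducing kernel of this space. It has degree $2k$ in $2m$ independent symbols. The hypercontractive inequality [14, Ch. 10] gives $\|f\|_p\le(p/u_{\min})^{d/2}\|f\|_2$ for every function $f$ of degree at most $d$, and (3) follows. ∎

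Define a signed measure $\mu$ on $[g+1]$ by
$$G(z)=\sum_{r=1}^{g+1}\mu(r)z^r=z\prod_{k=0}^{g-1}(z-\gamma^k).\tag{4}$$
Since $\sum_k\gamma^k<\infty$,
$$\sum_r\mu(r)=0,\qquad\sum_r|\mu(r)|\le C,\qquad\sum_r r\mu(r)=G'(1)=\prod_{k=1}^{g-1}(1-\gamma^k)\ge c.\tag{5}$$
For a gap law $\nu$ on $[g+1]$ with mean $\bar r$, put
$$\nu_\sigma=\nu+\sigma\mu,\qquad\bar M_\sigma=\sum_r\nu_\sigma(r)M^r,\qquad\bar M=\bar M_0.$$
Passing from $\nu$ to $\nu_\sigma$ changes the mean gap by $\sigma G'(1)$. It leaves the action of $\bar M$ on the eigenspaces $k<g$ unchanged. The $\chi^2$ divergence of $\bar M_\sigma(y,\cdot)$ from $\bar M(y,\cdot)$ is $\sigma^2\chi(y)$, where
$$\chi(y)=\sum_{y'}\frac{\big(\sum_r\mu(r)M^r(y,y')\big)^2}{\bar M(y,y')}.$$

**Lemma 2. (Visibility of a Change of Speed)** *If $\nu(r)\ge\Lambda^{-3}$ for all $r\in[g+1]$, then $\mathbb E\chi(H_0)\lesssim\gamma^{g(g+1)}$.*

*Proof.* See Appendix A. ∎

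### B. The Publication Scheme

Let $\alpha=\Lambda^{C_1}/m$, where $C_1$ is a large constant chosen below. The constants hidden in $\lesssim$ do not depend on $C_1$. The publisher proceeds as follows.

1. Take $\nu(r)=\delta/(g+1)^2$ for $2\le r\le g+1$, and put the remaining mass at $r=1$. Let $\theta=2\alpha/G'(1)$.
2. Draw a secret multiscale path, as in [11]. With $b_n=\lceil\log_2n\rceil+1$ and independent $U_{i,j}\sim\mathrm{Unif}[0,1]$, set $\psi(0)=0$ and
$$\psi(t)-\psi(t-1)=\frac{\alpha}{b_n}\sum_{i=0}^{b_n-1}U_{i,\lceil t/2^i\rceil}\in[0,\alpha].\tag{6}$$
3. Steer the sampling times toward $\bar rt+\psi(t)$. Let $e_t=\varphi(t)-\bar rt-\psi(t)$. Set $\sigma_t=-\theta$ if $e_{t-1}>0$, and $\sigma_t=\theta$ otherwise. Draw $r_t$ from $\nu_{\sigma_t}$.

The conditional mean of each gap is at most $1+\delta/2+2\alpha$. This gives the deletion bound in Theorem 1 once $\alpha\le\delta/4$.

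### C. Comparing Two Candidate Patterns

This subsection applies to any rule that chooses $\sigma_t\in\{\pm\theta\}$ from $\psi$ and the past gaps, including the case $\theta=0$. We assume that $\nu$ has full support and that, for some $\vartheta\ge0$ and a sufficiently large constant $C_*$,
$$\nu(1),\nu(2)\ge\Lambda^{-3},\qquad\theta|\mu(r)|\le\vartheta\nu(r)\ \ \forall r,\qquad\vartheta\le m^{-1/2},\qquad m\ge\Lambda^{C_*}.\tag{7}$$

Put $p_0=(1-\gamma)u_{\min}$, so that every entry of every $\mathbf P^r$, $r\ge1$, is at least $p_0$. Call a histogram *regular* if all its entries are at least $p_0m/2$. By Hoeffding's inequality, a sample from any $M^r(y,\cdot)$, or from $\Pi$, is irregular with probability at most $Ce^{-cm}$.

Let $\mathbb P$ be the joint law of $\psi$, the gaps, $X$ and $Y$ under the member hypothesis. Condition on the past up to step $t-1$, with $Y_{t-1}=y$, $X_{\varphi(t-1)}=a$ and $\sigma_t=\sigma$. The next histogram $y'$, the next gap $r$, and the next symbols $x_1,\dots,x_r$ of $X$ then have probability
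$$\bar M_\sigma(y,y')\,J_\sigma(r|y,y')\,\mathbf P(x_1,\dots,x_r|a)\,\ell_r(y'|y,a,x_r).\tag{8}$$
Here
$$J_\sigma(r|y,y')=\frac{\nu_\sigma(r)M^r(y,y')}{\bar M_\sigma(y,y')}$$
is the posterior law of the gap. The function $\ell_r(\cdot|y,a,b)$ is the density, relative to $M^r(y,\cdot)$, of the next histogram given that the first row moves from $a$ to $b$.

We compare $\mathbb P$ with an *ideal law* $\tilde{\mathbb P}$, under which the change of speed is exactly invisible. It keeps the law of $\psi$ and the steering rule. It starts from independent $X_0\sim\pi$ and $Y_0\sim\Pi$, and replaces (8) by
$$\bar M(y,y')\,J_\sigma(r|y,y')\,\mathbf P(x_1,\dots,x_r|a)\,\tilde\ell_{r,\sigma}(y'|y,a,x_r).\tag{9}$$
After column $\varphi(n)$, the row $X$ continues according to $\mathbf P$.

**Lemma 3. (Ideal Law)** *Under (7), there are functions $0\le\tilde\ell_{r,\sigma}\le C$ with the following properties.*

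- *(a) For all $y,y',a$, we have $\sum_b\mathbf P^r(a,b)\tilde\ell_{r,\sigma}(y'|y,a,b)=1$.*
- *(b) Fix $y,a,b,r$, and draw $y'$ with probability proportional to $\bar M(y,y')J_\sigma(r|y,y')$. Then $\tilde\ell_{r,\sigma}$ has mean $1$ and variance at most $C/m$.*
- *(c) If $y$ is regular, then $|\tilde\ell_{r,\sigma}-\ell_r|\le C\vartheta$.*
- *(d) $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le C\big(1/m+n\theta^2\,\mathbb E\chi(H_0)+ne^{-cm}\big)$.*

*Proof.* See Appendix B. ∎

Let $\mathbb Q$ be the law under which $X$ and $Y$ are independent stationary chains with matrices $\mathbf P$ and $\bar M$. Given $\psi$, the ideal law of the gaps and $(X,Y)$ has density $\prod_{t=1}^nf_t$ relative to counting measure times $\mathbb Q$. Here $f_t$ is the factor $J\tilde\ell$ in (9).

Second moments involve two copies of this density, with paths $\psi,\psi'$, sampling times $\varphi,\varphi'$ and common $(X,Y)$. Fix $\psi,\psi'$. A *history* at time $t$ consists of both gap sequences up to $t$, the histograms $Y_0,\dots,Y_t$, and $X$ up to column $\max\{\varphi(t),\varphi'(t)\}$. Give each one-step extension of a history the weight
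$$\bar M(y,y')\cdot\mathbf P(\text{new symbols of }X\mid\text{old symbols})\cdot f_{t+1}f'_{t+1}.$$
Let $Z_t$ be the sum of these weights. Dividing by $Z_t$ defines a process on histories, which we call the *pair chain*. It is defined for all $t\ge0$, and we denote its expectation by $\mathsf E$. By construction, for any set $\mathcal A$ of pairs of gap sequences,
$$\sum_{(r,r')\in\mathcal A}\mathbb E_{\mathbb Q}\prod_{t=1}^nf_tf'_t=\mathsf E\Big[\mathbb 1_{\mathcal A}\prod_{t=0}^{n-1}Z_t\Big].\tag{10}$$

Put $\Delta_t=\varphi(t)-\varphi'(t)$. We claim that
$$|Z_t-1|\le\frac Cm\,\mathbb 1_{\{|\Delta_t|\le g\}}.\tag{11}$$
Let $F(y')=\sum_rf_{t+1}$ and $F'(y')=\sum_{r'}f'_{t+1}$. Then $Z_t$ is the average of $\sum_{y'}\bar M(y,y')F(y')F'(y')$ over the unrevealed part of $X$. For every $X$, Lemma 3(b) and Jensen's inequality show that $F$ and $F'$ have mean $1$ and variance at most $C/m$ under $\bar M(y,\cdot)$. Hence $|Z_t-1|\le C/m$.

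If $\Delta_t\ge g+1$, then $F'$ involves only revealed symbols. By Lemma 3(a), $F(y')$ averages to $1$ over the unrevealed ones, so $Z_t=1$. The case $\Delta_t\le-g-1$ is symmetric. This proves (11).

**Lemma 4. (Encounters of the Pair Chain)** *Under (7), for every $\psi,\psi'$, every history at a time $t_0$, and every $s\ge1$, the conditional expectation of $\#\{t_0\le t<t_0+s:|\Delta_t|\le g\}$ is at most a deterministic number*
$$\Gamma(s)\lesssim\sqrt s+(\vartheta+1/m)s.$$

*Proof.* See Appendix C. ∎

Expand the product below and condition successively at the encounter times. Whenever $C\Gamma(s)/m\le1/2$, this gives
$$\mathsf E\Big[\prod_{t=t_0}^{t_0+s-1}\Big(1+\frac Cm\mathbb 1_{\{|\Delta_t|\le g\}}\Big)\,\Big|\,\text{history at }t_0\Big]\le\sum_{k\ge0}\Big(\frac{C\Gamma(s)}m\Big)^k\le1+\frac{2C\Gamma(s)}m.\tag{12}$$

### D. Proof of Achievability

*Proof of Theorem 1, part 1, and Corollary 1.* We show that, for $\gamma\in[0,1)$ and a sufficiently large constant $C_2$, the scheme has $\mathrm{Adv}\to0$ whenever
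$$m\ge\Lambda^{C_2},\qquad n\gamma^{g(g+1)}\le m^2\Lambda^{-C_2}.\tag{13}$$
This implies Corollary 1. It also implies part 1 of Theorem 1, since there $\Lambda\le C(g^2+\log m)$.

We choose $C_1$ first and $C_2$ afterwards. For large $m$, the scheme satisfies the hypothesis of Lemma 2, and it satisfies (7) with $\vartheta\lesssim\alpha$.

*Step 1: the ideal law is close.* By Lemmas 2 and 3,
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\lesssim1/m+n\alpha^2\gamma^{g(g+1)}+ne^{-cm}.$$
For $C_2$ large, (13) and Pinsker's inequality give $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$.

*Step 2: the steering succeeds.* Let $w=g+1+2g^2\Lambda/\alpha$, and let $\mathcal T$ be the event that $|e_t|\le w$ for all $t\le n$. Under $\mathbb P$, the drift of $e_t$ is at most $-\alpha$ when $e_t>0$, and at least $\alpha$ otherwise.

Suppose $|e_t|>w$. Let $t_0$ be the start of the current run of times on which $\mathbb 1_{\{e>0\}}$ is constant. Then $|e_{t_0}|\le g+1$. So the martingale part of $e$ moves by at least $2g^2\Lambda/\alpha+\alpha(t-t_0)$ on $(t_0,t]$. Its increments are bounded by $g$, so Azuma's inequality bounds the probability of this move by $2e^{-4\Lambda}$. A union bound over $(t_0,t)$ gives $\mathbb P(\mathcal T)\to1$. By Step 1, $\tilde{\mathbb P}(\mathcal T)\to1$ as well.

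*Step 3: the second moment.* Let $L$ be the density of $\tilde{\mathbb P}((X,Y)\in\cdot\,,\mathcal T)$ relative to $\mathbb Q$. Then $\mathbb E_{\mathbb Q}L\to1$.

Divide $\{0,\dots,n-1\}$ into windows $[js,(j+1)s)$ with $s=\lceil\alpha^{-2}\rceil$. Call window $j$ *near* if
$$|\psi(js)-\psi'(js)|\le W,\qquad W=2w+\alpha s+g\lesssim1/\alpha.$$
If both copies satisfy $\mathcal T$, then $|\Delta_t|>g$ throughout every window that is not near. Also $\Gamma(s)\lesssim1/\alpha$. Thus (10)–(12) give
$$\mathbb E_{\mathbb Q}L^2\le\mathbb E_{\psi,\psi'}(1+\kappa)^{\#\{\text{near windows}\}},\qquad\kappa\lesssim\frac1{\alpha m},\tag{14}$$
where $\psi,\psi'$ are independent.

Fix window indices $0=j_0<j_1<\dots<j_k$. Each interval $(j_{a-1}s,j_as]$ contains a dyadic block of at least a quarter of its length. The variable $U_{i,j}$ of that block affects the increment of $\psi$ over this interval and over none of the others. Condition on $\psi'$ and on all variables except these $k$. If all $k$ windows are near, then each increment lies in a prescribed interval of length $4W$. Therefore
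$$\Pr(j_1,\dots,j_k\text{ are near})\le\prod_{a=1}^k\frac{16Wb_n}{\alpha s\,(j_a-j_{a-1})}.$$
We have $Wb_n/(\alpha s)\lesssim1$ and $\sum_{j\le n}1/j\le\Lambda$. Expanding (14) gives
$$\mathbb E_{\mathbb Q}L^2\le(1+\kappa)\sum_{k\ge0}(\kappa\Lambda^C)^k=1+o(1),$$
provided $C_1$ is large.

It follows that $L\to1$ in $L^2(\mathbb Q)$. With Steps 1 and 2, this gives $\mathrm{TV}(\mathbb P_{X,Y},\mathbb Q)\to0$. The non-member law is $\mathbb P_X\otimes\mathbb P_Y$. Its distance from $\mathbb Q$ is $\mathrm{TV}(\mathbb P_Y,\mathbb Q_Y)$, which also tends to $0$. Hence $\mathrm{Adv}\to0$. ∎

*Proof of the achievability part of Theorem 2.* The numbers of copies of the retained columns are independent of the deletions and of the data. By data processing, we may assume there are no replications. The gaps are then i.i.d. geometric.

Take $g=\lceil C\log m\rceil$ with $np_S(0)^{g+1}\to0$. At vanishing cost in total variation, replace the gap law by its conditional law $\nu$ on $[g+1]$. Now (7) holds with $\theta=\vartheta=0$ and $\Lambda=O(\log m)$. Lemma 3(d) gives $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$.

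Apply (10)–(12) with a single window of length $n$ and no truncation. The density $L$ of $\tilde{\mathbb P}_{X,Y}$ satisfies
$$\mathbb E_{\mathbb Q}L^2-1\lesssim\sqrt n/m+n/m^2.$$
For $n\le m^2/(\log m)^C$ with $C$ large, we conclude as before. ∎

## IV. Converse

The attacker first estimates the sampling times from the histograms alone. It then correlates the histograms with the corresponding stretches of $X$. Both steps use only the collapsed histograms of [5], which count a single symbol.

Standardize symbols by
$$x(a)=\frac{\mathbb 1_{\{a=1\}}-u_1}{\sqrt{u_1(1-u_1)}}.$$
Then $\mathbf Px=\gamma x$. In the next two lemmas, the pattern is deterministic and $m$ is large.

**Lemma 5. (Estimation of the Sampling Times)** *Let $\gamma>0$ and $g\le cm$. There are integer-valued estimates $\hat\varphi(t)$, depending only on $Y_0,\dots,Y_t$, such that every pattern with burst length at most $g$ satisfies*
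$$\mathbb E\max_{t\le n}|\hat\varphi(t)-\varphi(t)|^2\le CVn,\qquad V=g^5\gamma^{-g(g+1)}.$$

*Proof.* Let $Q_k$ be the $k$th elementary symmetric polynomial of the $m$ standardized entries of a column, divided by $\binom mk^{1/2}$. This Krawtchouk polynomial is a function of the collapsed histogram. It satisfies $\|Q_k\|_2=1$ and $MQ_k=\gamma^kQ_k$.

We first bound $\|Q_k\|_1$ from below for $1\le k\le g+1$. Write $e^{\mathrm i\xi\mathbb 1_{\{a=1\}}}=z_0+z_1x(a)$, so that $|z_0|^2+|z_1|^2=1$. As $\xi$ varies, $|z_1|^2$ covers $[0,4u_1(1-u_1)]$. Choose $\xi$ with $|z_1|^2=k/m$. The product of these functions over the $m$ rows has modulus one. Testing $Q_k$ against it gives
$$\|Q_k\|_1^2\ge\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\ge\frac c{\sqrt k},\tag{15}$$
by Stirling's formula.

Next, choose $a_0,\dots,a_{g+1}$ such that $\sum_ka_k\gamma^{kr}=r$ for $r=0,\dots,g+1$. By Lagrange's formula,
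$$\sum_ka_kz^k=\sum_{r=0}^{g+1}r\prod_{\substack{0\le j\le g+1\\ j\ne r}}\frac{z-\gamma^j}{\gamma^r-\gamma^j}.$$
The absolute coefficients of each numerator sum to at most $\prod_j(1+\gamma^j)\le C$. Each denominator has modulus at least $c\gamma^{\sum_{j\ne r}\min(r,j)}$, and
$$\sum_{j\ne r}\min(r,j)=\sum_{j=0}^g\min(r,j)\le\frac{g(g+1)}2.$$
Hence $\sum_k|a_k|\le Cg^2\gamma^{-g(g+1)/2}$.

Define
$$h_t=\sum_{k=0}^{g+1}a_k\frac{\operatorname{sgn}Q_k(Y_{t-1})}{\|Q_k\|_1}\,Q_k(Y_t).$$
Then $\mathbb Eh_t=\sum_ka_k\gamma^{kr_t}=r_t$, and (15) gives $\|h_t\|_2\le C\sqrt V$. Let $\hat\varphi(t)$ be $h_1+\dots+h_t$, rounded to an integer.

Let $\mathcal F_t$ be generated by $Y_0,\dots,Y_t$, and let it be trivial for $t<0$. By Lemma 1, for $j\ge1$,
$$\|\mathbb E[h_t-r_t|\mathcal F_{t-j}]\|_2\le C\sqrt V\,\gamma^{\lfloor(j-1)/s_{\max}\rfloor}.$$
Write
$$h_t-r_t=\sum_{j\ge0}\big(\mathbb E[h_t|\mathcal F_{t-j}]-\mathbb E[h_t|\mathcal F_{t-j-1}]\big).$$
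For each $j$, the summands are martingale differences in $t$. Apply Doob's $L^2$ inequality for each $j$ and sum the resulting geometric series. ∎

**Lemma 6. (Membership Test)** *Let $w\ge m$ and $\lambda\ge1$ be integers. Suppose that*
$$\frac1\lambda\le\frac{\varphi(t')-\varphi(t)}{t'-t}\le\lambda\qquad\text{whenever }0\le t<t'\le n,\ t'-t\ge w.\tag{16}$$
*Let $\hat\varphi(t)$ be integer-valued functions of $Y_0,\dots,Y_t$. There is a test, built from $w,\lambda,\hat\varphi$ without knowledge of $\varphi$, whose two error probabilities are each at most*
$$\Pr\Big(\max_{t\le n}|\hat\varphi(t)-\varphi(t)|>w\Big)+\frac{C\lambda^5mw}n.$$

*Proof.* Put $x_i=x(X_i)$ and $y_t=m^{-1/2}\sum_{l=1}^mx(D_{l,\varphi(t)})$. Let $t_j=5\lambda^3wj$ and $N=\lfloor n/(5\lambda^3w)\rfloor$. We may assume $N\ge1$. For $0\le j<N$, set
$$A_j=\sum_{i=\hat\varphi(t_j)+w+1}^{\hat\varphi(t_j)+4\lambda^2w}x_i,\qquad B_j=\sum_{t=t_j+2\lambda w+1}^{t_j+3\lambda w}y_t.$$
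Let $\mathcal G_j$ be generated by $X$ and $\mathbf D$ up to column $\varphi(t_j)$. Let $E_j\in\mathcal G_j$ be the event $|\hat\varphi(t_j)-\varphi(t_j)|\le w$. On $E_j$, (16) shows that the columns in $A_j$ lie in $(\varphi(t_j),\varphi(t_{j+1})]$ and include all columns used by $B_j$.

Condition on $\mathcal G_j$ and assume $E_j$. The conditional means of $A_j$ and $B_j$ have modulus at most $C$ and $C\sqrt m\,\lambda w\gamma^{2w}$, respectively. Their product has modulus at most $\lambda w/m$.

For a non-member, the conditional covariance of $A_j$ and $B_j$ is zero. For a member, note that
$$\operatorname{Cov}(x_i,x_{i'}|\mathcal G_j)=\gamma^{i'-i}\operatorname{Var}(x_i|\mathcal G_j)\ge0\qquad(\varphi(t_j)<i\le i').$$
These variances are at least a constant $c_0>0$, because $\mathbf P$ has positive entries. So the conditional covariance of $A_j$ and $B_j$ is at least $c_0\lambda w/\sqrt m$.

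After centering, $A_j$ is a sum of at most $4\lambda^2w$ innovations $x_i-\gamma x_{i-1}$, with coefficients at most $1/(1-\gamma)$, plus a bounded term. Similarly, the centered $\sqrt mB_j$ is a sum of at most $3\lambda^2wm$ row innovations, with coefficients at most $s_{\max}/(1-\gamma)$. The innovations are bounded martingale differences. Azuma's inequality and Cauchy–Schwarz therefore give $\mathbb E[A_j^2B_j^2|\mathcal G_j]\le C\lambda^4w^2$ under both hypotheses.

Declare membership if $\sum_jA_jB_j>Nc_0\lambda w/(2\sqrt m)$. Apply Chebyshev's inequality to the martingale
$$\sum_j\mathbb 1_{E_j}\big(A_jB_j-\mathbb E[A_jB_j|\mathcal G_j]\big).$$
The probability that all $E_j$ hold and the test errs is at most $C\lambda^2m/N$. This proves the lemma. ∎

*Proof of Theorem 1, part 2.* Condition on the pattern. It satisfies (16) with $\lambda=\max\{g+1,2s_{\max}\}$. By Lemmas 5 and 6, each error probability is at most
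$$CVn/w^2+Cg^5mw/n.$$
Take $w=\lceil(Vn^2/(g^5m))^{1/3}\rceil$, which is at least $m$. The bound becomes
$$C\Big(\frac{g^{15}m^2\gamma^{-g(g+1)}}n\Big)^{1/3}\to0.\qquad∎$$

*Proof of the converse part of Theorem 2.* Take $\hat\varphi(t)=\lfloor t/\mathbb ES_1\rfloor$ and fix $\epsilon>0$. By Kolmogorov's inequality for the sums of the $S_j$, there is $K_\epsilon$ such that
$$\max_{t\le n}|\varphi(t)-t/\mathbb ES_1|\le K_\epsilon\sqrt n$$
with probability at least $1-\epsilon$. Let $w$ be a sufficiently large constant multiple of $K_\epsilon\sqrt n$, rounded up. On this event, (16) holds with constant $\lambda$, and $|\hat\varphi-\varphi|\le w$. By Lemma 6, each error probability is at most $\epsilon+CK_\epsilon m/\sqrt n$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

## V. Conclusion

Secret column repetitions, which histograms expose to an attacker holding the database, protect those same histograms against an attacker holding one row. For Markov rows, the horizon is $m^2\gamma^{-g(g+1)}$ up to factors polynomial in $g$ and $\log m$. The factor $\gamma^{-g(g+1)}$ arises on both sides from polynomials on the nodes $1,\gamma,\gamma^2,\dots$. The publisher uses one that vanishes on the nodes, and the attacker uses one that interpolates the gap.

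The guarantee is an average-case statement about stationary rows and one known row. It is not differential privacy, and a known trend in the data would give the attacker another clock. The exact polylogarithmic factors, the range $g>m^{1/C}$, negative $\gamma$, and attackers holding several rows are not settled here.

## Appendix

### A. Proof of Lemma 2

Let $\eta=\gamma^{g(g+1)}$, $\rho_\mu=\sum_r\mu(r)\rho_r$ and $\rho_\nu=\sum_r\nu(r)\rho_r$. All norms and probabilities below refer to $\Pi\otimes\Pi$. We must bound $\mathbb E\chi(H_0)=\mathbb E[\rho_\mu^2/\rho_\nu]$.

By (2), $\rho_\mu=\sum_kG(\gamma^k)\Phi_k$. This vanishes if $\gamma=0$, so assume $\gamma>0$. The terms with $k<g$ are zero. For $k\ge g$, we have $|G(\gamma^k)|\le\gamma^{k+g(g-1)/2}$. Thus
$$\|\rho_\mu\|_2^2\le\eta\sum_{j\ge0}d_{g+j}\gamma^{2j}\lesssim\eta.$$

Let $E=\{\rho_{g+1}<1/2\}$. Outside $E$, we have $\rho_\nu\ge\Lambda^{-3}/2$. Everywhere, $|\rho_\mu|\le C\Lambda^3\rho_\nu$. Hence
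$$\mathbb E[\rho_\mu^2/\rho_\nu]\lesssim\|\rho_\mu\|_2^2+\|\rho_\mu\|_2\sqrt{\Pr(E)}.$$

It remains to show that $\Pr(E)\le C\eta$. This is trivial for $g$ below any fixed constant. For larger $g$, (3) and $d_k\le q^k$ give
$$\|\rho_{g+1}-1\|_{2g}\le\sum_{k\ge1}(Cg\gamma^{g+1})^k\le\tfrac12\gamma^{(g+1)/2}.$$
Markov's inequality with exponent $2g$ yields $\Pr(E)\le\eta$. ∎

### B. Proof of Lemma 3

Let $N_{ab}\sim\mathrm{Binom}(y(a),\mathbf P^r(a,b))$ count the rows that move from $a$ to $b$. Exchangeability and Bayes' rule give
$$\ell_r(y'|y,a,b)=\frac{\mathbb E[N_{ab}\mid y,y']}{y(a)\mathbf P^r(a,b)}.$$
Thus $0\le\ell_r\le1/p_0$ and $\sum_b\mathbf P^r(a,b)\ell_r=1$.

Write $\langle\cdot\rangle_r$ for the average over $y'\sim M^r(y,\cdot)$. Apply conditional Jensen to the second moment and to the exponential moments of $N_{ab}$. For regular $y$, this gives
$$\langle\ell_r\rangle_r=1,\qquad\langle(\ell_r-1)^2\rangle_r\le C/m,\qquad\langle\mathbb 1_{\{\ell_r<1/2\}}\rangle_r\le e^{-cm}.\tag{17}$$

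For irregular $y$, set $\tilde\ell=1$. For regular $y$, let
$$v(y')=\frac{\bar M_\sigma(y,y')}{\bar M(y,y')}-1,$$
so that $|v|\le\vartheta$. The law of $y'$ in part (b) is proportional to $M^r(y,y')/(1+v(y'))$. Let $c_b$ be the mean of $\ell_r(\cdot|y,a,b)-1$ under this law, and let $c^*=\max_b|c_b|$. Then
$$\sum_b\mathbf P^r(a,b)c_b=0,\qquad c^*\le C\langle|v|\rangle_r\le C\vartheta.$$
Define
$$\tilde\ell_{r,\sigma}=\frac{\ell_r-c_b+c^*}{1+c^*}.$$
This function is bounded and nonnegative. It satisfies (a) and has the mean required in (b). The variance bound follows from (17), because the law in (b) has density at most $2$ relative to $M^r(y,\cdot)$. Also $|\tilde\ell-\ell|\le Cc^*$, which gives (c).

For (d), use the chain rule. Under $\mathbb P$, the initial pair has density $Y_0(X_0)/(mu_{X_0})$ relative to $\pi\otimes\Pi$. Its $\chi^2$ divergence is $(q-1)/m$.

At each later step, the new histogram contributes at most $\theta^2\chi(y)$. The gap, given the new histogram, contributes nothing. The new symbols contribute at most
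$$\sum_r\nu_\sigma(r)\sum_b\mathbf P^r(a,b)\Big\langle\frac{(\ell_r-\tilde\ell_{r,\sigma})^2}{\tilde\ell_{r,\sigma}}\Big\rangle_r,$$
with $0/0=0$. The fraction is always bounded, since $\ell\le C\tilde\ell\le C$. For regular $y$, it is at most $C(c^*)^2$ wherever $\ell_r\ge1/2$. By (17), the contribution for regular $y$ is therefore at most
$$C\sum_r\nu(r)\langle v^2\rangle_r+Ce^{-cm}=C\theta^2\chi(y)+Ce^{-cm}.$$
Under $\mathbb P$, each $Y_t$ has law $\Pi$, so it is irregular with probability at most $Ce^{-cm}$. Summing over $t$ proves (d). ∎

### C. Proof of Lemma 4

We show that $\Delta_t$ behaves like a random walk with drift $\lesssim\vartheta+1/m$. Conditioning on one row changes the law of a histogram by order $m^{-1/2}$, so this requires a cancellation. Step 1 supplies it.

*Step 1: one row barely affects the posterior mean gap.* Let
$$f(y,y')=\sum_rrJ_0(r|y,y').$$
Let $\mathbb E_r$ refer to two stationary columns at distance $r$, and let $p_r$ be the law of their histograms. With $\bar p=\sum_r\nu(r)p_r$, we have $\bar pf=\sum_rr\nu(r)p_r$. In particular, $\sum_r\nu(r)\mathbb E_rf=\bar r$. We claim that
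$$\sum_r\nu(r)\max_{a,b}\big|\mathbb E_r[f\mid\text{row 1 reads }(a,b)]-\mathbb E_rf\big|\lesssim\frac1m.\tag{18}$$

The matrix $N$ of transition counts is multinomial, with cell probabilities $\pi^{(r)}_{ab}=u_a\mathbf P^r(a,b)\ge c$. By exchangeability, the difference in (18) equals
$$\frac{\mathbb E_r\big[f\cdot(N_{ab}-m\pi^{(r)}_{ab})\big]}{m\pi^{(r)}_{ab}}.\tag{19}$$

Choose an integer vector $z$ with sum $2m$ that is within $O(1)$ of $2m\pi$. For each $r$, choose an integer matrix $A^{(r)}$ within $O(1)$ of $2m\pi^{(r)}$ whose row sums and column sums both equal $z$. To obtain one, round the leading $(q-1)\times(q-1)$ block and fill in the rest.

When $\|N-m\pi^{(r)}\|_\infty\le2\sqrt m\log m$, Stirling's formula gives
$$\log\Pr(N)=\mathrm{const}-\sum_{a,b}\frac{(N_{ab}-m\pi^{(r)}_{ab})^2}{2m\pi^{(r)}_{ab}}+O\Big(\frac{\log^3m}{\sqrt m}\Big).$$
Deviations beyond $\sqrt m\log m$ have superpolynomially small probability. Hence, uniformly in $r$,
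$$\mathrm{TV}(N,A^{(r)}-N)\lesssim m^{-1/2}.\tag{20}$$

On histograms, this reflection acts as $(y,y')\mapsto(z-y,z-y')$, which does not depend on $r$. Denote composition with it by a star, and set $f=1$ outside the support of $\bar p$. By (20),
$$\sum\bar p\,|f-f^*|\le\|\bar pf-\bar p^*f^*\|_1+(g+1)\|\bar p-\bar p^*\|_1\lesssim m^{-1/2}.\tag{21}$$

Let $\zeta$ be $N_{ab}-A^{(r)}_{ab}/2$, clipped to $[-\sqrt m\log m,\sqrt m\log m]$. It changes sign under the reflection, so (20) gives $|\mathbb E_r[f\zeta]+\mathbb E_r[f^*\zeta]|\lesssim1$. Therefore
$$|\mathbb E_r[f\zeta]|\lesssim1+\sqrt m\,\mathbb E_r|f-f^*|.$$
Also $\mathbb E_r|\zeta-(N_{ab}-m\pi^{(r)}_{ab})|\le C$. Substituting in (19), averaging over $\nu$ and using (21) proves (18).

*Step 2: small drift away from zero.* Choose an integer $3\le\tau\le C\log m$ with $m\gamma^{\tau-2}\le1/m$. Let $\mathcal H_t$ denote the history at time $t$, and put $\xi_t=\Delta_t-\Delta_{t-1}$, so that $|\xi_t|\le g$. We claim that there is $\beta\lesssim\vartheta+1/m$ such that
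$$|\mathsf E[\xi_{t+\tau}|\mathcal H_t]|\le\beta\qquad\text{whenever }|\Delta_t|\ge(g+1)\tau.\tag{22}$$

Suppose the unprimed copy leads. During the next $\tau$ steps, $Z=1$, and the primed copy reads only symbols of $X$ that belong to $\mathcal H_t$. Sum out the leader's new symbols using Lemma 3(a). If the primed copy is at column $i$, one step draws $(r',y')$ with probability
$$\bar M(y,y')J_{\sigma'}(r'|y,y')\,\tilde\ell_{r',\sigma'}(y'|y,X_i,X_{i+r'}),$$
and then draws $r$ from $J_\sigma(\cdot|y,y')$.

Compare this with the *plain step*. It draws $(r',y')$ with probability
$$\nu(r')M^{r'}(y,y')\,\ell_{r'}(y'|y,X_i,X_{i+r'}),$$
and then draws $r$ from $J_0(\cdot|y,y')$. For regular $y$, (7) and Lemma 3(c) show that the two steps differ by at most $C\vartheta$ in total variation. Since $\tilde\ell$ is bounded, each new histogram is irregular with probability at most $Ce^{-cm}$. We may therefore replace steps $t+2,\dots,t+\tau$ by plain steps, at cost $C\tau(\vartheta+e^{-cm})$.

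Under plain steps, the gaps $r'$ are i.i.d. with law $\nu$. The histograms are those of the fixed row $X$ together with $m-1$ independent Markov rows. Just before the last step, given the previous gaps $r'$, those rows are within $m\gamma^{\tau-2}\le1/m$ of stationarity. By (18), the mean of the leader's last gap differs from $\bar r$ by $\lesssim1/m$. The mean of the last gap $r'$ is $\bar r$. This proves (22).

*Step 3: escape from zero.* Put $R=(2g+1)\tau$. We claim that there is an integer $T\lesssim1$ such that
$$\mathsf E\big[|\Delta_{t+T}|\,\big|\,\mathcal H_t\big]\ge R+g\tau+1\qquad\text{whenever }|\Delta_t|\le g.\tag{23}$$

Define the *blind step* to draw $y'$ from $\bar M(y,\cdot)$, and then $r,r'$ independently from $J_0(\cdot|y,y')$. From any history, the pair chain's law of $(y',r,r')$ is within $C(m^{-1/2}+\vartheta)$ of the blind step in total variation. This follows from (7), (11), Lemma 3(b) and the inequality $|\tilde\ell\tilde\ell'-1|\le C|\tilde\ell-1|+|\tilde\ell'-1|$.

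For a blind step from $y\sim\Pi$, Cauchy–Schwarz gives
$$\Pr(r\ne r')\ge\nu(1)\nu(2)\sum\frac{p_1p_2}{\bar p}\ge\Lambda^{-6}\big(\mathbb E_{\Pi\otimes\Pi}\sqrt{\rho_1\rho_2}\big)^2.$$
The last expectation is at least a constant, for the following reason. By (2), $\mathbb E\rho_1\rho_2\ge1$. Interpolating between the $L^2$ and $L^4$ bounds in (3) shows that $\sum_k\gamma^k\|\Phi_k\|_p\le C$ for some fixed $p>2$. Thus $\mathbb E(\rho_1\rho_2)^{p/2}\le C$. Log-convexity of moments now gives $\mathbb E\sqrt{\rho_1\rho_2}\ge c$.

After $\tau$ blind steps, the histogram is within $1/m$ of $\Pi$. So among $T\ge2\tau$ blind steps, the number $K$ with $r\ne r'$ has mean at least $c\Lambda^{-6}T$. Given the histograms, the increments $\xi$ are independent and symmetric. By symmetry and Khintchine's inequality, the blind process satisfies
$$\mathbb E|\Delta_{t+T}|\ge\mathbb E\Big|\sum_{j=1}^T\xi_{t+j}\Big|\ge c\,\mathbb E\sqrt K\ge\frac{c\,\mathbb EK}{\sqrt T}\ge c\Lambda^{-6}\sqrt T.$$
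Choose $T\lesssim1$ so that this is at least $R+g\tau+2$. Returning to the pair chain changes the expectation by at most $CgT^2m^{-1/2}$. By (7), this is at most $1$, which proves (23).

*Step 4: counting encounters.* Define
$$\tilde\Delta_t=\mathsf E[\Delta_{t+\tau-1}|\mathcal H_t],\qquad V_t=(|\tilde\Delta_t|-R)^+.$$
Then $|\tilde\Delta_t-\Delta_t|\le g(\tau-1)$ and $|\tilde\Delta_{t+1}-\tilde\Delta_t|\le2g\tau$. The conditional drift of $\tilde\Delta_t$ is $\mathsf E[\xi_{t+\tau}|\mathcal H_t]$. By (22), its modulus is at most $\beta$ whenever $V_t>0$.

The function $(|x|-R)^+$ is convex, and its square has a $2$-Lipschitz derivative. Hence
$$\mathsf E[V_{t+1}|\mathcal H_t]\ge V_t-\beta,\qquad\mathsf E[V_{t+1}^2|\mathcal H_t]\le V_t^2+2\beta V_t+(2g\tau)^2.$$
The first inequality makes $V_t+\beta t$ a submartingale. Condition on $\mathcal H_{t_0}$ from now on. By induction on $k$, the second inequality gives
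$$(\mathsf EV_{t_0+k}^2)^{1/2}\le V_{t_0}+\beta k+2g\tau\sqrt k.$$

If $|\Delta_t|\le g$, then $V_t=0$, and (23) gives $\mathsf E[V_{t+T}|\mathcal H_t]\ge1$. At every other history, the expected increase of the submartingale over $T$ steps is nonnegative. Summing over $t$,
$$\begin{aligned}
\mathsf E\sum_{t=t_0}^{t_0+s-1}\mathbb 1_{\{|\Delta_t|\le g\}}&\le\sum_{t=t_0}^{t_0+s-1}\mathsf E[V_{t+T}-V_t+\beta T]\\
&\le T\big(\mathsf EV_{t_0+s+T}-V_{t_0}+\beta(s+T)\big)\\
&\le T\big(2\beta(s+T)+2g\tau\sqrt{s+T}\big)\\
&\lesssim\sqrt s+(\vartheta+1/m)s.\qquad∎
\end{aligned}$$
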